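# Detecting Markov Sources from Quantized Surprisals: First-Order Optimality and the Cost of Shared Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

SurpMark (Chen and Khisti, 2025) detects machine-generated text by sorting token surprisals into $k$ bins, the same at every position, and comparing transition matrices. We ask how much evidence this summary discards. For every pair of Markov sources with transition densities bounded above and below, and every $k\ge3$, we show that the best generalized Jensen–Shannon (GJS) gap between transition matrices is the optimal error exponent up to constants. Higher-order statistics, time-varying bins and randomization gain at most a constant factor. Letting the bins depend on the preceding state can gain a factor of order $k$, and no more.

We then determine the cost of quantization. Lipschitz sources that are distinguishable from $n$ raw surprisals need, in the worst case, $\Theta(n+n^2/\log k)$ tokens with shared bins and $\Theta(n+n^2/k)$ with feedback. The worst-case discretization error is $\Theta(1/\log k)$, which corrects the previously stated bound $O(1/k)$.

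## 1 Introduction

Many detectors of machine-generated text see a passage only through the surprisals that a proxy language model assigns to its tokens. SurpMark compresses this sequence twice. It first maps each surprisal to one of $k$ states with a single quantizer. It then keeps only the transition matrix of those states, and scores it against human and machine references. The accompanying analysis models the surprisals as a Markov chain on a continuous space.

Both steps can lose evidence. Each surprisal ends one transition and begins the next, and one set of bins must serve both roles, whatever came before. The resulting states form a hidden Markov process, so their transition matrix is not a sufficient statistic. *How much longer must a passage be to make up for these losses?*

We answer this question within the Markov model. Keeping only the transition matrix costs a constant factor, provided the quantizer is well chosen. Sharing the bins can cost far more, as Table 1 shows. In its second row, matching the unquantized test length takes exponentially many shared bins, but only linearly many bins with feedback.

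| Sources | Shared bins | Bins with feedback |
|---|---|---|
| i.i.d. (Pensia et al., 2022; Kazemi et al., 2025) | $n+n\log n/k$ | $n+n\log n/k$ |
| Markov, Lipschitz in the current value | $n+n^2/\log k$ | $n+n^2/k$ |
| Markov, Lipschitz in both values | $n+\min\{n^{3/2}/\log k,\ n^2/k^2\}$ | $n+n^{3/2}/k$ |

*Table 1. Order of the worst-case test length with $k\ge3$ bins, for sources whose unquantized test length is of order $n$. The last two rows are proved here.*

### 1.1 Main Contributions

- We characterize the optimal error of $k$-bin detection up to constants in the exponent, for each pair of sources and each length. Transition counts attain it (Theorem 3.1).
- We do the same with feedback, and show that its largest possible benefit is $\Theta(k)$ (Theorem 3.2).
- We prove sharp reverse data-processing inequalities for Lipschitz kernels, and find the sharp discretization error (Theorems 3.4 and 3.5).

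### 1.2 Related Work

Earlier work falls into two groups. For independent observations the theory is sharp. Pillutla et al. (2023) bound the quantization error of bounded $f$-divergences by $O(1/k)$. Kartowsky and Tal (2017) obtain $O(1/k^2)$ for the mutual information of a binary-input channel, which is a GJS divergence. Bhatt et al. (2021) and Pensia et al. (2022) show that the multiplicative loss is at most logarithmic. Kazemi et al. (2025) show that sequential feedback gains only a constant factor. None of these conclusions survives Markov dependence.

For dependent observations, the closest result we know is that of Villard and Bianchi (2010). They fix a pair of smooth mixing processes and show that the Neyman–Pearson exponent converges at rate $k^{-2}$ as $k\to\infty$. Our bounds hold for every $k\ge3$ and uniformly over the sources, so they also cover the regime in which most of the evidence is lost. Katz et al. (2016) study interaction under dependence in a different model, with two terminals and block coding.

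We borrow several ideas. The converse uses the splitting construction of Nummelin (1978), and multiplies affinities under feedback as in Kazemi et al. (2025). The logarithm in our first extremal example has the same origin as in Proposition 4 of Bhatt et al. (2021). The union bound in our second is the one behind the graphon estimation rate of Gao et al. (2015).

## 2 Quantized Detection: Detailed Setup

**Sources.** Under hypothesis $\bullet\in\{P,Q\}$, the rescaled surprisals $X_1,\dots,X_n$ form a stationary Markov chain on $[0,1]$. Its kernel $S_\bullet$ has transition density $s_\bullet(x,y)$ and stationary density $\rho_\bullet$. We put $h=s_P-s_Q$, write $|A|$ for Lebesgue measure, and write $f(A)=\int_Af$.

**Assumption 2.1.** For some $B\ge2$, both transition densities take values in $[1/B,B]$.

This assumption is in force unless stated otherwise. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $B$.

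**Quantization Schemes.** A scheme produces states $a_t=q_t(X_t)\in\{1,\dots,k\}$, where the maps $q_t$ are measurable. We distinguish three kinds.

- In a *shared* scheme, all $q_t$ equal one deterministic map $q$.
- In a *delayed* scheme, $q_t$ may depend on $t$, on an independent random seed, and on $a_1,\dots,a_{t-2}$. This includes all time-varying and randomized quantizers.
- In a *feedback* scheme, $q_t$ may also depend on $a_{t-1}$.

A test sees the seed and all the states. Its *error* is the sum of its two error probabilities. Let $n_k$, $n_k^{\rm fb}$ and $n_\infty$ be the least lengths at which error $1/10$ is attainable with a shared scheme, with feedback, and without quantization.

**The GJS Gap.** Fix a weight $w\in(0,1)$. For $\bar p=wp+(1-w)p'$, let
$$\psi(p,p')=\frac{wp\log p+(1-w)p'\log p'-\bar p\log\bar p}{w(1-w)}.$$
Summing $\psi$ over an alphabet gives the GJS divergence divided by $w(1-w)$. This normalization makes our constants independent of $w$. The function $\psi$ is homogeneous of degree one, and Taylor's formula gives
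$$\frac{(p-p')^2}{2\max(p,p')}\le\psi(p,p')\le\frac{(p-p')^2}{2\min(p,p')}.\tag{1}$$

A shared quantizer $q$ induces transition matrices $M_\bullet(j\mid i)=\Pr_\bullet[a_2=j\mid a_1=i]$ with stationary laws $\pi_\bullet$. Bins of measure zero are ignored. We aggregate rows as Chen and Khisti do:
$$\mathcal D=\iint\rho_Q(x)\,\psi(s_P,s_Q)\,dx\,dy,\qquad \mathcal D(q)=\sum_{i,j}\pi_Q(i)\,\psi\big(M_P(j\mid i),M_Q(j\mid i)\big).$$
Let $G_k=\sup_q\mathcal D(q)$, taken over quantizers with at most $k$ bins.

**The Feedback Gap.** Define
$$F_k=\sup\sum_{i,j\le k}\frac{h(A_i\times E_{ij})^2}{|A_i|\,|E_{ij}|}.\tag{2}$$
Here $A_1,\dots,A_k$ are disjoint, and for each $i$ the sets $E_{i1},\dots,E_{ik}$ are disjoint. The sets need not cover $[0,1]$, and $0/0=0$.

## 3 Analysis

**Scope.** We treat the two kernels as known. Our impossibility results therefore apply to detectors with reference corpora of any size. The proofs are in Appendix A.

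### 3.1 Optimality of First-Order Statistics

Let
$$T_n=\sum_{t<n}\log\frac{M_P(a_{t+1}\mid a_t)}{M_Q(a_{t+1}\mid a_t)}.$$
This is the known-kernel counterpart of the likelihood ratio in Proposition 3.4 of Chen and Khisti. It depends only on transition counts.

**Theorem 3.1.** *Let $k\ge3$ and $n\ge1$.*

*(a) Every test based on a delayed $k$-bin scheme has error at least $\frac12e^{-CnG_k}$.*

*(b) For every shared quantizer $q$, the test that chooses $P$ when $T_n>0$ has error at most $Ce^{-cn\mathcal D(q)}$.*

Chen and Khisti support first-order modeling by measuring a small conditional mutual information. That quantity concerns prediction within one source, and it need not be small relative to the gap between two sources. Theorem 3.1 gives a relative guarantee, however small that gap is.

### 3.2 The Value of Feedback

By Theorem 3.1, adapting the bins to $a_1,\dots,a_{t-2}$ gains at most a constant factor. Adapting them to $a_{t-1}$ can gain much more.

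**Theorem 3.2.** *Let $k\ge3$ and $n\ge1$.*

*(a) Every test based on a $k$-bin feedback scheme has error at least $\frac12e^{-CnF_k}$.*

*(b) Error at most $Ce^{-cnF_k}$ is attainable with bins that depend only on $a_{t-1}$ and the parity of $t$.*

*(c) We have $G_k\lesssim F_k\lesssim kG_k$. For each $k$, some pair of distinct sources has $F_k\asymp kG_k$.*

**Corollary 3.3.** *For $k\ge3$, we have $n_k\asymp1/G_k$, $\ n_k^{\rm fb}\asymp1/F_k$ and $n_\infty\asymp1/\mathcal D$.*

### 3.3 Bins–Length Tradeoff

Let $L\ge1$. A pair of sources is *row-Lipschitz* if both kernels satisfy
$$\mathrm{TV}\big(S(\cdot\mid x),S(\cdot\mid x')\big)\le L|x-x'|.$$
This is the regularity assumption in the appendix of Chen and Khisti. The pair is *jointly Lipschitz* if both densities satisfy
$$|s(x,y)-s(x',y')|\le L\big(|x-x'|+|y-y'|\big).$$

**Theorem 3.4.** *Let $k\ge3$ and $\mathcal D=\delta>0$.*

*(a) For a row-Lipschitz pair, with $V=L/\delta$,*
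$$G_k\gtrsim\delta\min\Big\{1,\frac{\log k}{V}\Big\},\qquad F_k\gtrsim\delta\min\Big\{1,\frac kV\Big\}.$$

*(b) For a jointly Lipschitz pair, with $V=L/\sqrt\delta$,*
$$G_k\gtrsim\delta\min\Big\{1,\frac{\log k}{V}+\frac{k^2}{V^2}\Big\},\qquad F_k\gtrsim\delta\min\Big\{1,\frac kV\Big\}.$$

*(c) For all $k\ge3$, $L\ge1$ and $\delta\in(0,1]$, each class contains a pair with $\mathcal D\asymp\delta$ that attains both of its bounds up to constants.*

Table 1 follows from Corollary 3.3 with $L=1$. Even for jointly Lipschitz sources, raising $k$ from $3$ to $n^{1/4}$ improves the worst-case length by only a logarithmic factor.

### 3.4 Discretization Error

**Theorem 3.5.** *Let $k\ge2$ and $L\ge1$. With the supremum over row-Lipschitz pairs and the infimum over shared $k$-bin quantizers,*
$$\sup_{P,Q}\ \inf_q\ |\mathcal D-\mathcal D(q)|\asymp\min\Big\{1,\frac L{\log k}\Big\}.$$
*Moreover, one fixed pair with $L=1$ satisfies*
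$$\mathcal D-G_k\gtrsim\frac1{\log k\,(\log\log k)^2}\quad\text{for all large }k.$$

**Remark 3.6.** Proposition 3.1 of Chen and Khisti states the bound $C/k$. By Theorem 3.5, this fails under their Lipschitz assumption, even if $C$ may depend on the pair. Their proof applies the bound of Pillutla et al. to each row, but that bound supplies a different partition for each row. For jointly Lipschitz pairs, equal-width bins do give error $O(L/k)$ (Appendix A.5). Their derivation of $k\asymp N^{1/5}$ for reference length $N$ thus needs an extra hypothesis of this kind. Their experiments are unaffected.

## 4 Examples

### 4.1 Extremal Sources

Divide $[0,1]$ into equal intervals $I_1,\dots,I_J$, and let $\varphi_i(x)=\frac12\sin(2\pi Jx)\mathbf 1_{I_i}(x)$. For functions $g_i$ with integral zero and $|g_i|\le1$, set
$$s_Q=1,\qquad s_P(x,y)=1+\sum_{i\le J}\varphi_i(x)g_i(y).\tag{3}$$
Both chains have uniform stationary law and satisfy Assumption 2.1 with $B=2$. We use three choices of $g_i$.

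**Digits.** Fix an interval $W$ of length $p$. On $W$, let $g_i(y)=\pm1$ according to the $i$th binary digit of the relative position of $y$ in $W$. Elsewhere let $g_i=0$. The pair is row-Lipschitz with constant $\pi Jp/2$. Here the current value selects which digit of the next value is biased. With feedback, $O(J)$ bins suffice to read the selected digit. A shared quantizer must record a constant fraction of all $J$ digits to compete.

**Random Signs.** Take $g_i=\theta\sum_j\Sigma_{ij}\varphi_j$, where $\Sigma$ is a $J\times J$ matrix of signs and $0<\theta\le1$.

**Many Scales.** Let $J=k$ and $\gamma=4^{-k}/(3k)$. Inside $I_i$, choose disjoint sets $E_{ij}^\pm$ for $1\le j\le k$, with $|E_{ij}^\pm|=\gamma4^j$. Let $g_i=\pm2^{-j}$ on $E_{ij}^\pm$, and $g_i=0$ elsewhere.

### 4.2 Necessity of the Hypotheses

**Necessity of Three Bins.** Let $s_Q=1$ and $s_P=1+\frac12\sin2\pi(x-y)$. Then $h(A\times A)=0$ for every $A$, so $G_2=0$. However, the two-step density under $P$ is $1-\frac18\cos2\pi(x-y)$. The bin $[0,\frac12]$ therefore separates the sources at lag two.

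**Necessity of Density Bounds.** Fast mixing cannot replace Assumption 2.1. For $u,v\in\{0,1\}^m$, let
$$\chi(u,v)=(-1)^{u_1+v_1+\sum_{i\ge2}u_iv_i}.$$
This matrix has zero row and column sums, and $\|2^{-m}\chi\|_{\rm op}^2=2^{1-m}$. Take states $\star$ and $(u,j)$ for $1\le j\le2m$, each represented by an interval. From every state, jump to $\star$ with probability $0.1$. Otherwise move as follows:

- from $\star$ to $(u,1)$, with $u$ uniform, and from $(u,2m)$ to $\star$;
- from $(u,m)$ to $(v,m+1)$, with probability $2^{-m}$ under $Q$ and $2^{-m}(1+\chi(u,v)/2)$ under $P$;
- from any other $(u,j)$ to $(u,j+1)$.

The mixing times are bounded, and the stationary laws agree. By (1), $\mathcal D(q)$ is at most the $\chi^2$-divergence between the two laws of $(a_1,a_2)$. These laws differ only through the move from phase $m$ to phase $m+1$. Bound each denominator below by the contribution of that move. Lemma A.1(a) then gives $G_k\le k2^{1-m}$.

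Now use three bins to report either $\star$ or the current bit of the word, namely bit $j$ in phases $j$ and $m+j$. Excursions from $\star$ have mean length at most $10$, and each reveals both words with probability $0.81^m$. In that event, $\chi(u,v)=1$ with probability $3/4$ under $P$ and $1/2$ under $Q$. Hence $n_k=O(0.81^{-m})$, and $n_kG_k\to0$ as $m\to\infty$ for every fixed $k\ge3$.

## 5 Conclusion

For Markov sources with densities bounded above and below, the optimized GJS gap determines the power of all shared-bin detectors up to constants. The large losses come from using the same bins after every state. One step of feedback recovers as much as any amount of feedback can, up to constants.

**Limitations.** Theorem 3.1 optimizes over measurable bins. For a prescribed quantizer, such as $k$-means, higher-order statistics may still help. We do not address how to learn the best bins from finite references, and we have not tested feedback on real text.

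## References

Bhatt, A., Nazer, B., Ordentlich, O., and Polyanskiy, Y. Information-distilling quantizers. *IEEE Trans. Inf. Theory*, 2021. arXiv:1812.03031.

Chen, S. and Khisti, A. Black-box detection of LLM-generated text using generalized Jensen–Shannon divergence. arXiv:2510.07500, 2025.

Freedman, D. On tail probabilities for martingales. *Ann. Probab.*, 1975.

Gao, C., Lu, Y., and Zhou, H. Rate-optimal graphon estimation. *Ann. Statist.*, 2015.

Kartowsky, A. and Tal, I. Greedy-merge degrading has optimal power-law. arXiv:1701.02119, 2017.

Katz, G., Piantanida, P., and Debbah, M. Collaborative distributed hypothesis testing. arXiv:1604.01292, 2016.

Kazemi, H., Pensia, A., and Jog, V. The sample complexity of distributed simple binary hypothesis testing under information constraints. arXiv:2506.13686, 2025.

Nummelin, E. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.

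Pensia, A., Jog, V., and Loh, P.-L. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765, 2022.

Pillutla, K., et al. MAUVE scores for generative models: Theory and practice. *JMLR*, 2023.

Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Villard, J. and Bianchi, P. High-rate vector quantization for the Neyman–Pearson detection of correlated processes. arXiv:1004.5529, 2010.

## Appendix A: Theoretical Analysis

### A.1 Auxiliary Results from Literature

**Testing** (Tsybakov, 2009, Section 2.4). Let $\beta=\int\sqrt{d\mu\,d\nu}$ be the affinity of two laws. Every test between them has error at least $\beta^2/2\ge\frac12e^{-\mathrm{KL}(\mu\|\nu)}$. The Hellinger distance $\sqrt{2-2\beta}$ is a metric, and it does not increase under a common Markov kernel.

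**Martingale tails** (Freedman, 1975). Let $Z$ be a sum of martingale differences bounded by $R$, whose conditional variances sum to at most $v$. Then $\Pr[|Z|\ge x]\le2\exp(-x^2/(2v+2Rx))$.

**Random matrices** (Vershynin, 2018, Theorem 4.4.5). A uniformly random $J\times J$ sign matrix has operator norm at most $C\sqrt J$ with probability at least $2/3$.

### A.2 Auxiliary Results

Write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_{\rm op}$ for the norm of an integral operator on $L^2$. Assumption 2.1 gives $1/B\le\rho_\bullet\le B$. If $\int f=0$, then subtracting $1/B$ from the density shows that $\|fS_\bullet\|_1\le(1-1/B)\|f\|_1$. Hence
$$\|fS_\bullet^j\|_\infty\le B(1-1/B)^{j-1}\|f\|_1\qquad(j\ge1).\tag{4}$$

For $f$ on the square, let $[\![f]\!]_k^2$ be the supremum in (2) with $f$ in place of $h$. Let $[f]_k^2$ be the same supremum restricted to $E_{ij}=E_j$. For $f$ on the interval, let $[f]_k^2=\sup\sum_{i\le k}f(A_i)^2/|A_i|$. Each of these sums is the squared norm of the orthogonal projection of $f$ onto a span of indicators. In particular, $[\cdot]_k$ and $[\![\cdot]\!]_k$ obey the triangle inequality.

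**Lemma A.1.**

*(a) For $f$ on the square,*
$$[f]_k^2\le[\![f]\!]_k^2\le\sup_{(A_i)}\int\sum_{i\le k}\frac{\big(\int_{A_i}f(x,y)\,dx\big)^2}{|A_i|}\,dy\le\min\{\|f\|^2,\ k\|f\|_{\rm op}^2\}.$$

*(b) Multiplying $f$ by a function $u\ge0$ of one variable increases each of these norms by a factor of at most $\|u\|_\infty$.*

*(c) For $l\le k$, we have $[f]_l\ge\frac lk[f]_k$ and $[\![f]\!]_l\ge\frac lk[\![f]\!]_k$. Also $[\![f]\!]_k^2\le k[f]_k^2$.*

*Proof.* (a) The integral is the squared norm of the projection in $x$ alone. It is also the sum of the squared norms of the images of the $k$ unit vectors $\mathbf 1_{A_i}/\sqrt{|A_i|}$ under the operator with kernel $f$.

(b) If $u=\mathbf 1_U$, intersect the sets in that variable with $U$. This turns a sum for $uf$ into a sum for $f$ with the same numerators and no larger denominators. In general, write $u=\int_0^{\|u\|_\infty}\mathbf 1\{u>\tau\}\,d\tau$ and use the triangle inequality.

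(c) Keep $l$ random values of $i$ and, independently, $l$ random values of $j$. Each term survives with probability $(l/k)^2$. For the last claim, keep the best single value of $i$. ∎

Let $z=\rho_P(x)s_P(x,y)-\rho_Q(x)s_Q(x,y)$ be the difference of the stationary pair densities.

**Lemma A.2.** *For all $k\ge1$, we have $[z]_k\asymp[h]_k$ and $[\![z]\!]_k\asymp[\![h]\!]_k$. Also $\|z\|\asymp\|h\|$.*

*Proof.* Let $\mathcal N$ be either $[\cdot]_k$ or $[\![\cdot]\!]_k$, and let $r=\rho_P-\rho_Q$. Then
$$z=\rho_Q(x)h+r(x)s_P.$$
Lemma A.1(b) gives $\mathcal N(\rho_Qh)\asymp\mathcal N(h)$. Parts (a) and (b) give
$$\mathcal N(rs_P)^2\le\int[r\,s_P(\cdot,y)]_k^2\,dy\le B^2[r]_k^2.$$
It therefore suffices to bound $[r]_k$ by a multiple of each of $[z]_k$ and $[h]_k$.

The first bound holds because $r(x)=\int z(x,y)\,dy$. For the second, put $b(y)=\int\rho_Q(x)h(x,y)\,dx$. Then $\int b=0$ and $[b]_k\le B[h]_k$. Moreover $\|b\|_1=2\int_{\{b>0\}}b\le2[b]_k$. Stationarity gives $r=b+rS_P$, so $r=\sum_{j\ge0}bS_P^j$. By (4), $[r]_k\le(1+2B^2)[b]_k$.

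The same argument works with every bracket norm replaced by the $L^2$ norm. ∎

Fix a quantizer $q$ with bins $A_i$. Let $\Pi_q$ denote averaging over the cells $A_i\times A_j$, and set $\bar s_\bullet=M_\bullet(j\mid i)/|A_j|$ on that cell. This is the conditional expectation of $s_\bullet$ given the cell, under the measure $\rho_\bullet(x)\,dx\,dy$. Thus $\bar s_P$ and $\bar s_Q$ are transition densities satisfying Assumption 2.1. Their stationary pair densities differ by $\Pi_qz$. By homogeneity of $\psi$,
$$\mathcal D(q)=\iint\rho_Q(x)\,\psi(\bar s_P,\bar s_Q)\,dx\,dy.\tag{5}$$

**Lemma A.3.** *We have $\mathcal D\asymp\|h\|^2$, and $G_k\asymp[h]_k^2$ for $k\ge3$.*

*Proof.* The first claim follows from (1). By (1), (5) and Lemma A.2 applied to $\bar s_P,\bar s_Q$,
$$\mathcal D(q)\asymp\|\bar s_P-\bar s_Q\|^2\asymp\|\Pi_qz\|^2\le[z]_k^2.\tag{6}$$

For the reverse bound, let $l=\lfloor(k-1)/2\rfloor\ge k/4$. Take any two disjoint families $(A_i)_{i\le l}$ and $(E_j)_{j\le l}$. Let $U_m$ be the set of points whose $m$th binary digit is zero. Let $q_m$ have the bins $A_i\cap U_m$, the bins $E_j\setminus U_m$, and one bin for the remainder.

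As $m\to\infty$, we have $\mathbf 1_{U_m}\to\frac12$ and $\mathbf 1_{U_m}(x)\mathbf 1_{U_m^c}(y)\to\frac14$ weakly in $L^2$. Hence
$$\liminf_m\|\Pi_{q_m}z\|^2\ge\frac14\sum_{i,j\le l}\frac{z(A_i\times E_j)^2}{|A_i||E_j|}.$$
So $G_k\gtrsim[z]_l^2\gtrsim[z]_k^2$, and Lemma A.2 completes the proof. ∎

**Lemma A.4.** *Let $\|g\|_\infty\le K$, $\sigma=\|g\|$, $\mathcal I\subseteq\{1,\dots,n-1\}$ and $\lambda>0$. Under either source,*
$$\Pr\Big[\Big|\sum_{t\in\mathcal I}\big(g(X_t,X_{t+1})-\mathbb Eg\big)\Big|\ge\lambda n\sigma^2\Big]\le C'e^{-c'n\sigma^2},$$
*where $c',C'>0$ depend only on $B$, $K$ and $\lambda$.*

*Proof.* Extend the chain to all integer times. Let $\xi_t$ be the $t$th summand, with $\xi_t=0$ for $t\notin\mathcal I$. Put $u_t(x)=\sum_{j\ge t}\mathbb E[\xi_j\mid X_t=x]$. By (4),
$$|u_t(x)|\le B\int|g(x,y)|\,dy+C\sigma.$$
The variables $\Delta_t=\xi_t+u_{t+1}(X_{t+1})-u_t(X_t)$ are martingale differences bounded by $CK$. They satisfy $\sum_t\xi_t=u_1(X_1)+\sum_{t=1}^{n-1}\Delta_t$.

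Given the past up to time $t-1$, the pair $(X_t,X_{t+1})$ has density at most $B^2$. So, given that past, $\Delta_t$ has mean zero and variance at most $C\sigma^2$. Apply Freedman's inequality separately to the even and odd terms, with $x=\lambda n\sigma^2/3$. This proves the claim when $x\ge\|u_1\|_\infty$. Otherwise $n\sigma^2$ is bounded, and the claim holds for $C'$ large enough. ∎

### A.3 Proof of Theorems 3.1 and 3.2 and Corollary 3.3

**The converses.** We prove both parts (a) together. Let $\kappa=[h]_k$ for a delayed scheme and $\kappa=[\![h]\!]_k$ for a feedback scheme. We condition on the seed, so the scheme is deterministic.

*Step 1: regeneration.* Put $\epsilon=1/(2B)$ and write $s_\bullet=\epsilon+(1-\epsilon)R_\bullet$. Then $R_\bullet$ is a transition density with values in $[\epsilon,2B]$, and $R_P-R_Q=h/(1-\epsilon)$.

Mark each integer time independently with probability $\epsilon$. Draw $X_t$ uniformly at marked times, and from $R_\bullet(X_{t-1},\cdot)$ at the other times. This realizes the stationary chain, and the marks have the same law under both hypotheses. We reveal the marks to the test.

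Starting from the last mark at or before time $1$, the marks cut the times up to $n$ into blocks. Given the marks, the surprisals in different blocks are independent. At times $t\le0$ we take $a_t$ to be constant.

*Step 2: changing one transition.* Fix a block of length $m$, relabel its times $1,\dots,m$, and condition on the states before it. Let hybrid $t$ use $R_P$ for the first $t$ transitions and $R_Q$ afterwards. Extend each hybrid by one unobserved $R_Q$-step.

For $1\le t<m$, hybrids $t-1$ and $t$ differ only in the transition from $X_t$ to $X_{t+1}$. Under both, all the states of the block can be generated by the same kernel from
$$(X_1,\dots,X_{t-1},\ a_t,\ a_{t+1},\ X_{t+2}).$$

The vector $(X_1,\dots,X_{t-1})$ has the same law under both hybrids. Fixing it determines the bins $A_i$ at time $t$. It also determines the bins $E_{ij}$ used at time $t+1$ when $a_t=i$. For a delayed scheme, $E_{ij}$ does not depend on $i$. The two conditional densities of $(a_t,a_{t+1},X_{t+2})$ at $(i,j,x')$ are
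$$f_\bullet(i,j,x')=\iint_{A_i\times E_{ij}}u(x)\,R_\bullet(x,y)\,R_Q(y,x')\,dx\,dy,$$
where $u=R_P(X_{t-1},\cdot)$, or $u=1$ if $t=1$. Both are at least $\epsilon^3|A_i||E_{ij}|$. By Lemma A.1(b), for every $x'$,
$$\sum_{i,j}\big(\sqrt{f_P}-\sqrt{f_Q}\big)^2\le\epsilon^{-3}\sum_{i,j}\frac{(f_P-f_Q)^2}{|A_i||E_{ij}|}\le C\kappa^2.$$
Integrating shows that the state laws of consecutive hybrids are within Hellinger distance $C\kappa$.

*Step 3: one block.* By the triangle inequality, the conditional laws of the block's states under $P$ and $Q$ have affinity $\beta\ge1-C_1m^2\kappa^2$. Also $\beta\ge\epsilon^m$, since the surprisals of the block have density at least $\epsilon^m$ under both hypotheses. Use the first bound if $C_1m^2\kappa^2\le\frac12$ and the second otherwise. In both cases,
$$\beta\ge\exp(-Cm^3\kappa^2).$$

*Step 4: all blocks.* This bound is uniform in the earlier states. Summing out the blocks from last to first, the affinity given the marks is at least $\exp(-C\kappa^2\sum_bm_b^3)$, where the $m_b$ are the block lengths.

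Every block contains a time in $\{1,\dots,n\}$, and the length of the block containing a given time has a geometric tail. Hence $\mathbb E\sum_bm_b^3\le Cn$. By the testing bound and Jensen's inequality, the error is at least $\frac12e^{-Cn\kappa^2}$. This is Theorem 3.2(a), and with Lemma A.3 it gives Theorem 3.1(a).

**Theorem 3.1(b).** Let $g=\log(\bar s_P/\bar s_Q)$, so that $T_n=\sum_{t<n}g(X_t,X_{t+1})$. Then $|g|\le2\log B$, and $\|g\|^2\asymp\mathcal D(q)$ by (6). Both $\mathbb E_Pg$ and $-\mathbb E_Qg$ are row-averaged KL divergences between densities in $[1/B,B]$. Both are therefore of order $\|\bar s_P-\bar s_Q\|^2\asymp\mathcal D(q)$. Lemma A.4 gives the claim for $n\ge2$. The case $n=1$ is trivial, here and below, because the gaps are bounded.

**Theorem 3.2(b).** Choose sets $A_i,E_{ij}$ with $i,j\le k-1$ that attain at least half of $[\![z]\!]_{k-1}^2$. Let $g$ be the corresponding projection of $z$. Lemmas A.1(c) and A.2 give $\|g\|^2\gtrsim F_k$. Moreover $|g|\le B^2$ and $\mathbb E_Pg-\mathbb E_Qg=\|g\|^2$.

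At each odd time $t$, report the index $i$ with $X_t\in A_i$. At time $t+1$, report the index $j$ with $X_{t+1}\in E_{ij}$. Use the symbol $k$ when no such index exists. The test can then compute $\sum_{t<n,\ t\text{ odd}}g(X_t,X_{t+1})$. Threshold this sum halfway between its two means, and apply Lemma A.4.

**Theorem 3.2(c).** The inequalities follow from Lemmas A.1 and A.3. For sharpness, consider any pair of the form (3). The $\varphi_i$ are orthogonal, with $\|\varphi_i\|^2=1/(8J)$. For disjoint $E_1,\dots,E_k$, the projection of $h$ onto the functions $\sum_jf_j(x)\mathbf 1_{E_j}(y)$ therefore has squared norm
$$\Gamma(E)=\frac1{8J}\sum_{j\le k}\sum_{i\le J}\frac{g_i(E_j)^2}{|E_j|},\qquad\text{and}\qquad[h]_k^2\le\sup_E\Gamma(E).\tag{7}$$

In the many-scales example, summing two geometric series gives, for every set $A$,
$$|g_i(A)|\le\sum_j2^{-j}\min\{|A\cap I_i|,\ 2\gamma4^j\}\le C\sqrt{\gamma|A\cap I_i|}.$$
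Thus $\Gamma(E)\lesssim\gamma$, and so $G_k\lesssim\gamma$. In (2), take $A_i$ to be the left half of $I_i$ and $E_{ij}=E_{ij}^+$. Each of the $k^2$ terms equals $\gamma/(2\pi^2k)$, so $F_k\gtrsim k\gamma$.

**Corollary 3.3.** The first two claims follow from the theorems. For the third, the chain rule and Lemma A.2 bound the KL divergence between the unquantized paths by $C\|z\|^2+Cn\|h\|^2\lesssim n\mathcal D$. This gives $n_\infty\gtrsim1/\mathcal D$. Lemma A.4 with $g=z$ gives the matching upper bound. ∎

### A.4 Proof of Theorem 3.4

Put $\eta=\|h\|^2\asymp\delta$. The bracket norms are unchanged when $h$ is replaced by $-h$, so we may assume $\|h_+\|^2\ge\eta/2$. For an interval $I$, let $h_I(y)$ be the average of $h(x,y)$ over $x\in I$.

**Step 1: $O(V)$ rectangles carry the gap.** Let $\mathcal T$ be the set of integer powers of two in $[\sqrt\eta/16,B]$. For each $u\in[\sqrt\eta/2,B]$, some $\tau\in\mathcal T$ lies in $(u/8,u/4]$, and then $\tau(u-2\tau)\ge u^2/16$. Values of $h_+$ below $\sqrt\eta/2$ contribute at most $\eta/4$ to $\|h_+\|^2$. Hence
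$$\sum_{\tau\in\mathcal T}\tau\iint(h-2\tau)_+\ge\frac\eta{64}.$$

For each $\tau\in\mathcal T$, divide $[0,1]$ into $V_\tau$ equal intervals $I$. Call each pair $(\tau,I)$ an *item*, and give it the value
$$v(\tau,I)=\tau|I|\int(h_I-\tau)_+\,dy.$$
Set $h_\tau(x,y)=h_I(y)$ for $x\in I$. Since $(h_\tau-\tau)_+\ge(h-2\tau)_+-(|h-h_\tau|-\tau)_+$, the items have total value at least
$$\frac\eta{64}-\sum_\tau\tau\iint(|h-h_\tau|-\tau)_+.\tag{8}$$

In the row-Lipschitz case, $\|h-h_\tau\|_1\le4L/V_\tau$. Take $V_\tau=\lceil2048L\sqrt{B\tau}/\eta\rceil$. Since $\sum_\tau\sqrt\tau\le4\sqrt B$, the sum in (8) is at most $\eta/128$. The number of items is at most $|\mathcal T|+CL/\eta\lesssim V$.

In the jointly Lipschitz case, take $V_\tau=\lceil2L/\tau\rceil$. Then $|h-h_\tau|\le\tau$, so the sum in (8) vanishes. The number of items is $\lesssim L/\sqrt\eta\asymp V$.

In either case, choose the $l$ most valuable items, or all of them if there are fewer. Their total value satisfies
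$$v_l\gtrsim\delta\min\{1,l/V\}.$$

**Step 2: shared bins.** Take $l=\lfloor\log_2k\rfloor$. For each chosen item let $E=\{h_I>\tau\}$, and put $\phi=\sum\tau\mathbf 1_{I\times E}$. The chosen intervals generate at most $2^l\le k$ atoms, and so do the sets $E$. Hence $[h]_k\ge\langle h,\phi\rangle/\|\phi\|$. We have
$$\langle h,\phi\rangle=v_l+\sum\tau^2|I||E|.$$
Each point lies in at most one chosen rectangle for each $\tau$, and the $\tau$ are powers of two. So $\|\phi\|^2\le4\sum\tau^2|I||E|\le4\langle h,\phi\rangle$. It follows that $[h]_k^2\ge v_l/4$. By Lemma A.3, this gives the term $(\log k)/V$ in both classes.

**Step 3: feedback.** Take $l=\lfloor(k-1)/2\rfloor$. The endpoints of the chosen intervals cut $[0,1]$ into at most $k$ intervals $A$. For $x\in A$, put
$$\phi(x,y)=\sum_{\text{chosen }(\tau,I):\ I\supseteq A}\tau\,\mathbf 1\{h_A(y)>\tau\}.$$
For each $A$, this takes at most $l+1\le k$ values. Hence $[\![h]\!]_k\ge\langle h,\phi\rangle/\|\phi\|$.

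Since $0\le\phi\le2(h_A)_+$, we have $\|\phi\|^2\le2\langle h,\phi\rangle$. By Jensen's inequality,
$$\langle h,\phi\rangle\ge\sum_{\text{chosen }(\tau,I)}\tau\sum_{A\subseteq I}|A|\int(h_A-\tau)_+\,dy\ge v_l.$$
So $F_k\ge v_l/2$, which gives the term $k/V$.

**Step 4: the term $k^2/V^2$.** In the jointly Lipschitz case, use $l=\lceil8L/\sqrt\eta\rceil$ equal intervals on each axis. Then $h$ differs from its cell averages by at most $4L/l\le\sqrt\eta/2$, so $[h]_l^2\ge3\eta/4$. Lemma A.1(c) gives $G_k\gtrsim\delta\min\{1,k^2/V^2\}$. This completes parts (a) and (b).

**Step 5: sharpness for row-Lipschitz pairs.** We always have $G_k\lesssim F_k\le\|h\|^2$, so only the terms involving $V$ need to be matched. In the digits example, $\|h\|^2=p/8$ and $\|h\|_{\rm op}^2=p/(8J)$. We claim that
$$\Gamma(E)\le\frac{p\log(k+1)}{4J}.\tag{9}$$

Intersecting the $E_j$ with $W$ does not decrease $\Gamma$, so assume $E_j\subseteq W$. Let $Y$ be uniform on $W$. Let $Z$ be the index of the set containing $Y$, or $0$ if there is none. The $g_i(Y)$ are independent fair signs. Pinsker's inequality and independence give
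$$\frac1p\sum_{i,j}\frac{g_i(E_j)^2}{|E_j|}\le\sum_i\mathbb E\big[\mathbb E[g_i(Y)\mid Z]^2\big]\le2\sum_iI(g_i(Y);Z)\le2\log(k+1).$$
This proves (9).

Take $p=\delta/2$ and $J=\lfloor L/\delta\rfloor$. The pair is row-Lipschitz with constant at most $L$, and $\mathcal D\asymp\delta$. By (7) and (9), $G_k\lesssim\delta(\log k)/V$. By Lemma A.1(a), $F_k\lesssim\delta k/V$.

**Step 6: sharpness for jointly Lipschitz pairs.** Use the random-signs example with $\theta=\sqrt\delta/2$ and $J=\lfloor L/\sqrt\delta\rfloor$. Then $h$ is continuous, its partial derivatives are bounded by $\pi J\theta/2\le L$, and $\|h\|^2=\theta^2/64$. If $\|\Sigma\|_{\rm op}\le C\sqrt J$, Lemma A.1(a) gives $F_k\lesssim\delta k/V$.

To bound $[h]_k$, complete the two disjoint families to partitions $(A_a)$ and $(E_b)$ with $k+1$ cells each. Put
$$u_{ai}=J\varphi_i(A_a),\qquad\lambda_{ai}=J|A_a\cap I_i|,\qquad\lambda_a=\sum_i\lambda_{ai},$$
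and define $u',\lambda'$ from $(E_b)$ in the same way. The sum to be bounded is
$$\frac{\theta^2}{J^2}\sum_{a,b}\frac{(u_a^\top\Sigma u'_b)^2}{\lambda_a\lambda'_b}.\tag{10}$$

We have $|u_{ai}|\le\lambda_{ai}$ and $\sum_a\lambda_{ai}=1$. So for each $i$, the pair $(u_{\cdot i},\lambda_{\cdot i})$ is a convex combination of the $2k+2$ points $(\pm e_a,e_a)$, where the $e_a$ are coordinate vectors. Expression (10) is convex in $(u,\lambda)$ and convex in $(u',\lambda')$. It is therefore at most its maximum over the $(2k+2)^{2J}$ extreme choices.

For an extreme choice, the matrices $u_a{u'_b}^{\top}/\sqrt{\lambda_a\lambda'_b}$ with $\lambda_a\lambda'_b>0$ are orthonormal. The double sum then equals $\|\Pi\Sigma\|_F^2$ for an orthogonal projection $\Pi$ of rank at most $(k+1)^2$. If $\Sigma$ is uniformly random and $\Xi$ is an independent standard Gaussian matrix, then
$$\mathbb Ee^{\|\Pi\Sigma\|_F^2/4}=\mathbb Ee^{\langle\Pi\Xi,\Sigma\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi\Xi\|_F^2/4}\le2^{(k+1)^2/2}.$$
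By Markov's inequality and a union bound, the largest double sum is at most $C(k^2+J\log k)$ with probability at least $2/3$. Some $\Sigma$ therefore satisfies both this bound and the operator norm bound. For that $\Sigma$,
$$G_k\lesssim\delta\Big(\frac{\log k}V+\frac{k^2}{V^2}\Big).$$
This completes part (c). ∎

### A.5 Proof of Theorem 3.5

We have $\partial_p\psi=\log(p/\bar p)/(1-w)$ and $\partial_p^2\psi=p'/(p\bar p)$, and symmetrically in $p'$. Hence, on $[1/B,B]^2$, the function $\psi$ is Lipschitz and is strongly convex in its first argument. The constants depend only on $B$.

**Lower bound.** For the digits example, $\bar s_Q=1$ and $\bar s_P=1+\Pi_qh$. By (5) and strong convexity,
$$\mathcal D-\mathcal D(q)\gtrsim\|h-\Pi_qh\|^2.$$
On the strip $[0,1]\times W$, the function $\Pi_qh$ has the form $\sum_jf_j(x)\mathbf 1_{A_j\cap W}(y)$. By (9),
$$\iint_{[0,1]\times W}(h-\Pi_qh)^2\ge\frac p8\Big(1-\frac{2\log(k+1)}J\Big).\tag{11}$$
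Take $J=\lceil4\log(k+1)\rceil$ and $p=\min\{1,L/(2J)\}$. The pair is row-Lipschitz with constant at most $L$, and the right side of (11) is at least $p/16$. This gives the lower bound.

For a fixed pair, let $h$ be the sum over $m\ge1$ of digit perturbations with $J_m=2^m$, placed on disjoint intervals $W_m$ of length $p_m=2^{-m}/(3m^2)$. Then $|h|\le\frac12$, and the row-Lipschitz constant is at most $\frac\pi2\sum_mJ_mp_m=\pi^3/36<1$. Apply (11) on the strip of the least $m$ with $2^m\ge4\log(k+1)$. The loss is $\gtrsim p_m\gtrsim1/(\log k\,(\log\log k)^2)$.

**Upper bound.** Suppose that $\tilde s_P$ and $\tilde s_Q$ are constant on the cells of $q$. Since $\bar s_\bullet$ is a conditional expectation under a measure with density in $[1/B,B]$, we have $\|s_\bullet-\bar s_\bullet\|_1\le2B^2\|s_\bullet-\tilde s_\bullet\|_1$. By (5),
$$|\mathcal D-\mathcal D(q)|\lesssim\|s_P-\tilde s_P\|_1+\|s_Q-\tilde s_Q\|_1.\tag{12}$$
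For jointly Lipschitz pairs and equal-width bins, this gives the bound $O(L/k)$ of Remark 3.6.

Now let $s$ be either density of a row-Lipschitz pair. Take $J$ equal intervals $I_i$, and let $s_i(y)$ be the average of $s(x,y)$ over $x\in I_i$. Put
$$\ell(y)=\Big\lceil1+\sum_{i<J}|s_{i+1}(y)-s_i(y)|\Big\rceil,\qquad\nu_i(y)=\Big\lfloor\frac{Js_i(y)}{\ell(y)}\Big\rfloor.$$
The Lipschitz condition gives $\int\ell\le2+2L$. Define $\tilde s(x,y)=\ell(y)\nu_i(y)/J$ for $x\in I_i$. Then
$$\|s-\tilde s\|_1\le\frac{2L}J+\frac{2+2L}J\le\frac{6L}J.$$

Each of $\ell$ and $\nu_1$ takes at most $BJ+1$ values. Also $\sum_{i<J}|\nu_{i+1}-\nu_i|\le2J$, so there are at most $2^J\binom{3J}J\le16^J$ possible vectors of increments.

Let $q(y)$ record the interval containing $y$, together with $(\ell,\nu_1,\dots,\nu_J)(y)$ for both sources. This quantizer has at most $J(BJ+1)^4\,256^J\le e^{C_2J}$ bins, and both approximations $\tilde s_\bullet$ are constant on its cells. Take $J=\lfloor(\log k)/C_2\rfloor$ and apply (12) to obtain the bound $CL/\log k$. If $J=0$, or if $L>\log k$, use instead the bound $|\mathcal D-\mathcal D(q)|\lesssim1$, which follows from (1) and (5). ∎
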